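# A Converse to the Atlas of Tractable Circuit Operations: From Logarithms and Powers Back to Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithms and real powers of probabilistic circuits are tractable under determinism and hard in the worst case without it. We show that determinism is necessary for each individual distribution. If $p$ has a circuit, then $\log p$ has one if and only if $p$ has a deterministic circuit. The same equivalence holds for $p\log p$, and it holds for $p^\alpha$ precisely when $\alpha$ is not a nonnegative rational. Domains and input units are arbitrary. On a fixed vtree, width $r$ yields deterministic width $2^{O(r^4)}$ for any number of variables, and a loss of $2^{r^{\Omega(1)}}$ is unavoidable. This also determines which exponentials of circuits are circuits. On finite domains we then introduce *formal determinism*, which characterizes up to polynomial factors the structured circuits whose powers stay small. It can be recovered efficiently from any such circuit, and it supports exact entropies, divergences and MAP inference.

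## 1 Introduction

Exact inference with a probabilistic circuit (PC) usually amounts to writing an integrand as a circuit and integrating it in one pass. For the entropy this integrand is $p\log p$, for the cross entropy it is $p\log q$, and for Rényi divergences it is $p^\alpha q^{1-\alpha}$. So one would like to know: *for which distributions are these functions circuits, and when are they small ones?*

The atlas of Vergari et al. (2021) gives a sufficient condition, determinism, and proves that the operations become #P-hard when it is dropped. Hardness shows that some nondeterministic circuits are intractable. It leaves room for useful families of overlapping mixtures whose logarithms are simple for another reason. For exponentials, Vergari et al. explicitly ask whether their tractable class can be enlarged.

We answer these questions with three contributions.

1. We prove that a circuit for any one of $\log p$, $p\log p$, $1/p$, or a negative or irrational power of $p$ forces a circuit $p$ to have a deterministic representation (Tab. 1). The exceptional exponents are exactly the nonnegative rationals.
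2. We give a converse with polynomial bounds. If the natural powers of a structured circuit stay small, then it has a small circuit that is deterministic after cancellations. A randomized polynomial-time algorithm finds this circuit.
3. We show that this weaker property can replace determinism in the atlas's information-theoretic queries and in MAP inference (Tab. 2).

## 2 Circuit Representations

Let $\mathbf X=\{X_1,\dots,X_n\}$ with $n\ge2$. The domains are arbitrary nonempty sets until Sec. 4.

**Definition 2.1 (Circuit).** A circuit is a finite acyclic graph of input units, sum units with real weights, and binary product units. An input unit is any real function of one variable. The size $|C|$ counts edges. A *PC* is a circuit with positive weights and nonnegative input units.

Throughout, $p$ is a nonnegative function that is not identically zero. Circuits for $p$ may use negative weights unless we call them PCs. As in the atlas, logarithms and powers are restricted to the support, so they map $0$ to $0$.

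### 2.1 Structural Properties and Ranks

All our circuits have scope $\mathbf X$ and are *smooth* (the inputs of a sum have equal scopes) and *decomposable* (the inputs of a product have disjoint scopes). For the mere existence of a circuit this is no restriction, since any circuit can be expanded into a sum of products. A circuit is *deterministic* if the inputs of each sum have disjoint supports.

**Definition 2.2 (Width and rank).** A *vtree* $T$ is a binary tree whose leaves are the variables. Write $\mathbf X_v$ for the variables below node $v$. A circuit *respects* $T$ if every unit has scope $\mathbf X_v$ for some $v$. Its *width* is the largest number of units with a common scope. For a function $g$, let $\operatorname{rank}_v(g)$ be the rank of the matrix $g(\mathbf x_v,\mathbf y)$, where $\mathbf y$ assigns the remaining variables. Put $\operatorname{rank}_T(g)=\max_v\operatorname{rank}_v(g)$.

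Width $r$ implies rank at most $r$, and rank $r$ gives a circuit of width at most $r^2+r$ (Lemma A.1). Circuits that respect the same vtree are compatible, so they can be multiplied in quadratic time.

## 3 From Representable Transformations…

Call $f$ *rigid* if it is $\log t$, $t\log t$, or $t^\alpha$ with $\alpha\in\mathbb R\setminus\mathbb Q_{\ge0}$.

**Theorem 3.1 (Necessity of determinism).** *Let $f$ be rigid.*

*(a) Suppose $p$ and $f(p)$ have circuits with $s$ input units in total. Then the domains of the variables can be partitioned so that the resulting grid has $2^{O(s^4)}$ cells and $p$ is fully factorized on each cell. In particular, $p$ has a deterministic PC.*

*(b) Suppose $\operatorname{rank}_T(p)\le r$ and $\operatorname{rank}_T(f(p))\le r$. Then $p$ has a deterministic PC that respects $T$ and has width $2^{O(r^4)}$. For $f(t)=1/t$ the width is $2^{O(r)}$.*

*The implied constants are absolute.*

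The algorithms of Vergari et al. (2021) supply the opposite direction, which gives the equivalences in Tab. 1. Likewise, in a family of bounded rank, $f(p)$ has bounded rank exactly when $p$ has deterministic PCs of bounded width. Full proofs are in the Appendix.

**Table 1.** *When the result of an operation on a circuit is again a circuit.*

| Operation | Necessary and sufficient condition | Reference |
|---|---|---|
| $\log p$, $\;p\log p$ | $p$ has a deterministic PC | Thm. 3.1 |
| $p^\alpha$, $\alpha\notin\mathbb Q_{\ge0}$ | $p$ has a deterministic PC | Thm. 3.1 |
| $\exp g$ | $g$ is additive on each cell of a finite grid | Cor. 3.2 |

### 3.1 Logarithms of a Circuit

We sketch the argument for a positive $p$ and one cut. Write $p=\langle a,b\rangle$ and $\log p=\langle a',b'\rangle$, where $(a,a')$ depends on one side of the cut and $(b,b')$ on the other. The vectors that occur may form finite sets with no visible structure. We enlarge them to full solution sets of the equations $\langle a,b\rangle=e^{\langle a',b'\rangle}$.

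There can be arbitrarily many equations, each with its own exponential. Their differentiated forms, however, are quadratic polynomials, and these span a space of dimension $O(r^2)$. Thus $O(r^2)$ exponentials control every path of solutions, and the solution sets have few components. A theorem on units in algebraic geometry then shows that $p$ factorizes on each pair of components. These pairs become the units of a deterministic PC.

For example, suppose $p$ is real-analytic on $\mathbb R^n$, as is any PC with Gaussian inputs. Some cell of the grid has only uncountable sides. The identities expressing factorization on that cell extend to all of $\mathbb R^n$. Hence $\log p$ has a circuit, of any size and with any univariate input units, only if the variables are independent under $p$.

### 3.2 Powers of a Circuit

The same argument applies to $p^\alpha$. If an analytic function vanishes to order $a\ge1$ and its $\alpha$-th power vanishes to order $b\ge0$, then $\alpha=b/a$. This is the only obstruction. For each nonnegative rational $\alpha$, there is a $p$ with no deterministic circuit such that $p$ and $p^\alpha$ both have circuits (Prop. B.1).

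The bound in Thm. 3.1 cannot be made polynomial or quasi-polynomial. There are functions $p$ of rank $O(k)$ that equal all their powers and require deterministic circuits of size $2^{\Omega(k^{1/6})}$ (Prop. B.2).

### 3.3 Exponentials of a Circuit

**Corollary 3.2.** *Both $g$ and $\exp g$ have circuits if and only if there is a finite grid on each cell of which $g(\mathbf x)=\sum_i g_i(x_i)$.*

This is Thm. 3.1(a) applied to $p=\exp g$, and the converse is immediate. The class proposed by Vergari et al. consists of deterministic mixtures of exponentials of linear functions. Once linear terms are replaced by arbitrary univariate ones, it is therefore the largest possible class.

## 4 …to Polynomial-Time Queries

We now turn to polynomial size. Domains are finite, input units are given as tables, and parameters are rational. We write $\|p\|$ for the bit length of the given circuit for $p$.

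In a deterministic PC with indicator inputs, every nonzero output is a single product of weights. We keep this consequence of determinism but allow it to arise through cancellation.

**Definition 4.1 (Formal determinism).** Let $C(\mathbf x;\mathbf z)$ be a circuit in which each weight is a rational constant or one of the indeterminates $\mathbf z=(z_1,\dots,z_m)$. Sum units may feed other sum units. We call $C$ *formally deterministic* (FDet) if, for every $\mathbf x$, the polynomial $C(\mathbf x;\mathbf z)$ is zero or a monomial $\mathbf z^{e(\mathbf x)}$ with coefficient one. It *represents* $p$ if $p=C(\cdot\,;\boldsymbol\theta)$ for a given positive vector $\boldsymbol\theta$.

**Definition 4.2 (Power rank).** $\tau_T(p)=\sup_{k\in\mathbb N,\,k\ge1}\operatorname{rank}_T(p^k)$.

Any method that produces all natural powers of $p$ on $T$ must at some point output a circuit of width at least $\tau_T(p)$. The next theorem shows that this is the only obstacle.

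**Theorem 4.3 (Normal form).** *Every FDet circuit that respects $T$ and represents $p$ has width at least $\tau_T(p)$. Conversely, given any circuit for $p$ that respects $T$, a randomized algorithm constructs such an FDet circuit in time $\operatorname{poly}(\|p\|,\tau_T(p),\log(1/\delta))$ with probability at least $1-\delta$. It does not need to know $\tau_T(p)$.*

**Theorem 4.4.** *The bounds in Tab. 2 hold. Moreover, formal determinism of a circuit that respects a vtree can be tested in randomized polynomial time.*

**Table 2.** *Inference under formal determinism.* "Cmp" means a common vtree. As in the atlas, scalar operations have unit cost, except that the last row refers to bit complexity.

| Operation or query | Conditions | Cost |
|---|---|---|
| $p^\alpha$ for $\alpha\in\mathbb R$, $\;\log p$ | FDet | $O(\lvert p\rvert)$ |
| Shannon and Rényi entropies | FDet | $O(\lvert p\rvert)$ |
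| $p/q$, cross entropy | Cmp, $q$ FDet | $O(\lvert p\rvert\lvert q\rvert)$ |
| KL, Rényi and Itakura–Saito divergences | Cmp, both FDet | $O(\lvert p\rvert\lvert q\rvert)$ |
| MAP state $\arg\max_{\mathbf x}p(\mathbf x)$ | FDet, respects a vtree | polynomial |

**Arbitrary structured inputs.** Together, the two theorems answer every query in Tab. 2 in time polynomial in the input size and the relevant power ranks. This covers any circuit that happens to be equivalent to a small deterministic one on the same vtree, even if that circuit is unknown. By Thm. 3.1(b), it also computes $\log p$ and the entropy in time $2^{O(r^4)}\operatorname{poly}(\|p\|)$ whenever $p$ and $\log p$ have rank at most $r$.

**Unstructured circuits.** A nonconstructive version needs no vtree. If $p$ takes $B$-bit integer values and infinitely many natural powers of $p$ have size at most $S$, then all its real powers and its logarithm have size $O(SB^2)$ (Prop. C.1).

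**Succinctness.** Every circuit with values in $\{0,1\}$ is FDet. This includes the complement of a d-DNNF, which can require exponentially large PCs (arXiv:2612.32138, Cor. 8.12). So FDet circuits can be exponentially smaller than deterministic PCs even over binary variables. For structured circuits over binary variables, a quasi-polynomial gap follows from Vinall-Smeeth (2024), as de Colnet and Szeider (2026) observe for tensor networks.

## 5 Discussion and Conclusions

Determinism is the exact condition under which the logarithm of a circuit is a circuit. Determinism up to cancellation is the exact condition, within polynomial factors, under which the powers of a structured circuit stay small.

The closest earlier result comes from automata theory. Bell and Smertnig (2021) prove that a rational series has a rational pointwise reciprocal on its support exactly when it is unambiguous. They use unit equations, and their states come from the components of a closed hull of the reachable vectors. Our use of components as states follows that idea. Their theorem concerns one automaton over a finite alphabet. Thm. 3.1 covers transcendental operations, arbitrary domains and unrelated parameters at every node, with a bound that depends only on the rank. Lower bounds for the reciprocals of particular polynomials appear in proof complexity (Forbes et al., 2016).

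Formal determinism without indeterminates is the circuit analogue of the image-binary automata of Kiefer and Widdershoven (2021), and our test for it extends theirs. The normal form uses cross interpolation (Oseledets and Tyrtyshnikov, 2010), automata minimization (Kiefer et al., 2015) and division elimination (Strassen, 1973). Repeated squaring with recompression has been used numerically to find large tensor entries (Grasedyck et al., 2019).

Within the PC literature, Choi and Darwiche (2017) study the cost of dropping determinism. Wang et al. (2024) and Zhang et al. (2025) extend the sufficient conditions of the atlas, and Bhattacharyya et al. (2026) approximate the total variation distance without determinism. These works do not characterize the individual distributions that support an operation.

Two limits remain. First, our necessity results concern circuits for integrands, so they do not exclude computing an entropy by unrelated means. Second, from a small circuit for $\log p$ or $1/p$ alone we obtain only an exponential bound on $\tau_T(p)$. We do not know whether a polynomial or quasi-polynomial bound holds.

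## A Sub-Routines and Classical Tools

We write $L$ and $R$ for the children of an inner vtree node $v$.

### A.1 Rebuilding a circuit from few values

Let $g\neq0$ be a function of finite rank with values in a field. A *skeleton* of $g$ chooses, at each non-root node $v$, rows $I_v$ and columns $J_v$ such that $G_v=g(I_v,J_v)$ is invertible of order $\operatorname{rank}_v(g)$. Define the row vector $\phi_v(\mathbf x_v)=g(\mathbf x_v,J_v)G_v^{-1}$.

**Lemma A.1.** *At inner non-root nodes and at the root, respectively,*
$$\phi_v=(\phi_L\otimes\phi_R)\,g(I_L\times I_R,J_v)\,G_v^{-1},\qquad g=(\phi_L\otimes\phi_R)\,g(I_L\times I_R).\tag{1}$$
*For finite domains, over $\mathbb Q$ or a prime field, a skeleton can be computed in polynomial time from a circuit that respects $T$.*

*Proof.* The rows $I_v$ span all rows, so $g(\mathbf x_v,\mathbf y)=\phi_v(\mathbf x_v)g(I_v,\mathbf y)$. Applying this at $L$ and at $R$ gives (1).

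For the algorithm, let $a_v(\mathbf x_v)$ list the units with scope $\mathbf X_v$. Then $a_v$ is a bilinear function of $a_L$ and $a_R$. Also $g=\langle a_v(\mathbf x_v),b_v(\mathbf y)\rangle$, where $b_L$ is a bilinear function of $b_v$ and $a_R$, and symmetrically for $b_R$.

Going up the tree, keep assignments whose vectors $a_v$ form a basis of the span of all of them. By bilinearity it suffices to search among pairs of assignments kept at the children. Going down, do the same for $b_v$. The kept rows and columns give a submatrix of rank $\operatorname{rank}_v(g)$, and we select a maximal invertible submatrix of it. ∎

### A.2 Boxes of a deterministic circuit

**Lemma A.2.** *Suppose a deterministic circuit has at most $W$ input units per variable. Then its support is a union of at most $W^n$ product sets, on each of which it is fully factorized.*

*Proof.* Expand each unit into terms by distributivity. By induction and determinism, at most one term of a unit is nonzero at any assignment. So the circuit equals each of its terms on the support of that term. The support of a nonzero term is a product set determined by its $n$ input units. ∎

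### A.3 Facts from geometry

An *arc* is a map on $[0,1]$ that is real-analytic, including at the endpoints. Two points of a set are *linked* if a finite chain of arcs in the set joins them. We call the equivalence classes the *pieces* of the set. We use four published results.

**(F1)** Consider finitely many polynomials of degree at most two in the coordinates of $\mathbb R^N$ and in $M$ exponentials of linear forms. Their common zero set has $2^{O((N+M)^2)}$ connected components (Khovanskii, 1991).

**(F2)** The pieces of a closed real-analytic subset of an open set in $\mathbb R^N$ are its connected components. Indeed, such a set is the image of an analytic manifold under a proper analytic map (Bierstone and Milman, 1988, Thm. 0.1). The images of the manifold's components form a locally finite closed cover by linked sets, so each piece is open and closed.

**(F3)** If $\mathcal R$ is a finitely generated $\mathbb C$-algebra and an integral domain, then its group of units modulo $\mathbb C^\times$ is finitely generated (Samuel, 1966).

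**(F4)** The common zeros in $\mathbb R^N$ of any family of polynomials of degree at most three have at most $3\cdot5^{N-1}$ connected components (Milnor, 1964).

## B Circuit Operations

### B.1 Limits of the converse

**Proposition B.1 (Rational powers).** *For every $\alpha\in\mathbb Q_{\ge0}$, there is a $p$ with no deterministic circuit such that $p$ and $p^\alpha$ have PCs.*

*Proof.* Write $\alpha=a/b$ with integers $a\ge0$ and $b\ge1$. On $(0,1)^2$ take $p=(x+y)^b$, so that $p^\alpha=(x+y)^a$. We have
$$(x+y)(x'+y')-(x+y')(x'+y)=-(x-x')(y-y').$$
Thus every product set on which $p$ factorizes lies in a line. Finitely many lines do not cover the square, so Lemma A.2 applies. ∎

**Proposition B.2 (Exponential loss).** *For $k=2^t$, there is a $\{0,1\}$-valued $p$ with a circuit of width $O(k)$ such that every deterministic circuit for $p$ has at least $2^{k^{1/6}-1}$ input units on some variable.*

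*Proof.* We iterate the $\pm1$-valued function of Ambainis (2006), in the form
$$G(u,w)=\tfrac12(u_1w_1+u_1w_2+u_2w_1-u_2w_2),\qquad u,w\in\{\pm1\}^2.$$
Take a complete vtree with $k$ variables, each ranging over $\{\pm1\}^k$. A node at depth $j$ computes $F_v\in\{\pm1\}^{2^j}$. At a leaf, $F_v$ is the variable itself. At an inner node, the $i$-th entry of $F_v$ is $G$ applied to the $i$-th pairs of entries of $F_L$ and $F_R$. Then $p=(1+F_{\rm root})/2$ has width $O(k)$, and its support has density $1/2$.

For a random sign vector $U$, let $d(U)$ be its length minus its entropy in bits. We claim that independent pairs $U,V$ satisfy
$$d(G(U,V))\le\tfrac49\big(d(U)+d(V)\big).\tag{2}$$
A single sign with mean $\beta$ has $d=\psi(\beta^2)$, where $\psi(s)=\sum_{j\ge1}s^j/(2j(2j-1)\ln2)$. This function is convex and increasing, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(1/2)>0.399$.

Let $\sigma$ be the average squared mean of the four input signs. Subadditivity of entropy and convexity give $d(U)+d(V)\ge4\psi(\sigma)$. The bilinear form $G$ has norm $1/\sqrt2$, so the output mean satisfies $|\beta|\le\sqrt2\sigma$. If $\sigma\le1/2$, then $\psi(\beta^2)\le\psi(\sigma)$. Otherwise
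$$\psi(\beta^2)\le|\beta|\le\sqrt2\,\sigma\le\frac{\sqrt2\,\psi(\sigma)}{2\psi(1/2)}\le\tfrac{16}{9}\psi(\sigma).$$
This proves (2).

Now draw the variables uniformly from a product set inside the support. The vectors $F_L$ and $F_R$ are independent, and remain so after conditioning on their first $i-1$ pairs. The chain rule and (2) give $d(F_v)\le\frac49(d(F_L)+d(F_R))$. Since $d(F_{\rm root})=1$, the product set has density at most $2^{-(9/4)^t}$. Lemma A.2 gives $k\log_2W\ge(9/4)^t-1$, and $\log_2(9/8)>1/6$. ∎

### B.2 Arcs on the graph of a rigid function

Fix a rigid $f$. Let $\Gamma^+=\{(u,f(u)):u>0\}$ and $\Gamma=\Gamma^+\cup\{(0,0)\}$. For $\log t$, $t\log t$ and $t^\alpha$, respectively, define
$$E(u,w,\dot u,\dot w)=u\dot w-\dot u,\qquad u\dot w-w\dot u-u\dot u,\qquad u\dot w-\alpha w\dot u.$$
Every arc $(u,w)$ in $\Gamma$ solves $E=0$. This is clear if $u\equiv0$. Otherwise $u>0$ outside a finite set, and we differentiate $w=f(u)$.

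**Lemma B.3.** *(i) Let $u,w$ be holomorphic on a connected open subset of $\mathbb C$ and solve $E=0$. Assume $u\not\equiv0$, and for powers also $w\not\equiv0$. Then $u$ has no zero.*

*(ii) An arc in $\mathbb R^2$ that solves $E=0$ and meets $\Gamma^+$ lies in $\Gamma^+$.*

*Proof.* (i) In the three cases, $\dot u/u$ equals $\dot w$, the derivative of $w/u$, and $\dot w/(\alpha w)$. At a zero of $u$ of order $a\ge1$, the residue of $\dot u/u$ is $a$. The derivative of a meromorphic function has residue zero, which rules out the first two cases. In the third, $\alpha=b/a$, where $b\ge0$ is the order of $w$. This contradicts rigidity.

(ii) Extend the arc holomorphically and apply (i). It follows that $u>0$ on $[0,1]$. Then $E=0$ is a nonsingular linear differential equation for $w$. The function $f(u)$ solves it and agrees with $w$ at one point, so $w=f(u)$. ∎

Call $Z\subseteq\mathbb R^d$ a *solution set* if
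$$Z=\{z:\ell z\in\Gamma\text{ for all }\ell\in\mathcal L\}$$
for some family $\mathcal L$, possibly infinite, of linear maps $\mathbb R^d\to\mathbb R^2$.

**Lemma B.4 (Few pieces).** *A solution set in $\mathbb R^d$ has $2^{O(d^4)}$ pieces. For $f(t)=1/t$ it has $2^{O(d)}$ pieces.*

*Proof.* Each $E_\ell(z,\dot z)=E(\ell z,\ell\dot z)$ is a polynomial of degree at most two in $2d$ variables. Choose $\ell_1,\dots,\ell_m\in\mathcal L$, with $m=O(d^2)$, whose polynomials span all the $E_\ell$. For $S\subseteq[m]$ and a linear subspace $V\subseteq\mathbb R^d$, put
$$Z(S,V)=\{z\in V:\ \ell_iz\in\Gamma^+\text{ for }i\in S,\ \ \ell_iz=0\text{ for }i\in[m]\setminus S\}.$$
This is a closed analytic subset of an open set. Write $\ell_iz=(u_i,w_i)$ and add coordinates $\lambda_i=\log u_i$ for $i\in S$. The condition $\ell_iz\in\Gamma^+$ becomes $u_i=e^{\lambda_i}$ together with $w_i=\lambda_i$, $w_i=\lambda_ie^{\lambda_i}$ or $w_i=e^{\alpha\lambda_i}$. By (F1) and (F2), every $Z(S,V)$ has at most $K=2^{O(d^4)}$ pieces.

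The sets $Z(S,\mathbb R^d)$ cover $Z$. Let $A$ be a piece of one of them. Every arc in $A$ solves $E_{\ell_i}=0$ for all $i$, and hence solves $E_\ell=0$ for all $\ell\in\mathcal L$. By Lemma B.3(ii), each $\ell\in\mathcal L$ sends either all of $A$ or none of $A$ into $\Gamma^+$.

Let $V_A$ be the intersection of the kernels of the maps of the second kind. Then $Z\cap A=A\cap V_A$, and this is a union of pieces of $Z(S,V_A)$. So $Z$ is a union of at most $2^mK^2$ linked sets.

For $f(t)=1/t$, the equations $u^2w=u$ and $uw^2=w$ define a hyperbola together with the origin. The set $\Gamma$ consists of two of these three connected components. Hence $Z$ is a union of connected components of a zero set of cubics, and (F2) and (F4) apply. ∎

**Lemma B.5 (Factorization).** *Let $A\subseteq\mathbb R^d$ and $B\subseteq\operatorname{Lin}(\mathbb R^d,\mathbb R^2)$ each consist of one piece. Suppose $ba\in\Gamma$ for all $a\in A$ and $b\in B$, and let $u(a,b)$ be the first coordinate of $ba$. Then $u$ is either identically zero, or positive and of rank one on $A\times B$.*

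*Proof.* By Lemma B.3(ii), positivity of $u$ is preserved along arcs in either argument. So we may assume $u>0$ throughout.

First consider an arc $a(s)$ in $A$ and an arc $b(t)$ in $B$. Write $(u_s(t),w_s(t))=b(t)a(s)$, and extend $a$ holomorphically to a connected neighborhood of $[0,1]$. Put $h=u_0w_0$ if $f$ is a power and $h=u_0$ otherwise. Thus $h>0$. Let $\mathcal R$ be the $\mathbb C$-algebra generated by $1/h$ and the entries of $b$. It is finitely generated, and it is a domain because its elements are analytic functions of $t\in[0,1]$.

For every $s$ in the neighborhood, the identity $E(u_s,w_s,\partial_su_s,\partial_sw_s)=0$ holds in $\mathcal R$. Let $\chi:\mathcal R\to\mathbb C$ be any $\mathbb C$-algebra homomorphism. Then
$$s\mapsto(\chi(u_s),\chi(w_s))=\chi(b)\,a(s)$$
is a holomorphic solution of $E=0$. Since $\chi(h)\ne0$, Lemma B.3(i) shows that $\chi(u_s)\neq0$ for all $s$. As $\chi$ was arbitrary, the Nullstellensatz shows that every $u_s$ is a unit of $\mathcal R$.

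By (F3), there are only countably many units up to scaling. Hence uncountably many $u_s$ with $s\in[0,1]$ are proportional to one $u_{s_0}$. For fixed $t,t'$, the analytic function
$$s\mapsto u_s(t)u_{s_0}(t')-u_s(t')u_{s_0}(t)$$
therefore vanishes identically. So all the $u_s$ are proportional.

We have shown that, if $b,b'$ are the endpoints of an arc in $B$, then $u(a,b)/u(a,b')$ is constant along every arc in $A$. It is therefore constant on $A$. Multiplying these ratios along a chain of arcs extends this to all $b,b'\in B$. ∎

### B.3 Proof of Theorem 3.1(a)

Let $\phi_i(x_i)\in\mathbb R^{s_i}$ list the input units of both circuits on $X_i$. By smoothness and decomposability, there is a multilinear map $\Phi$ with
$$(p,f(p))=\Phi(\phi_1,\dots,\phi_n).$$
Start with $Z_i$ equal to the image of $\phi_i$, so that $\Phi(Z_1\times\dots\times Z_n)\subseteq\Gamma$. For $i=1,\dots,n$ in turn, replace $Z_i$ by the largest set for which this inclusion still holds. Each new $Z_i$ is a solution set containing the old one. By Lemma B.4 it has $2^{O(s_i^4)}$ pieces. Their preimages under $\phi_i$ partition the domain of $X_i$, and the resulting grid has $2^{O(s^4)}$ cells.

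Fix pieces $A_1,\dots,A_n$ and an index $i$. The linear maps obtained from $\Phi$ by fixing $z_j\in A_j$ for all $j\ne i$ form a linked set. By Lemma B.5, the first coordinate $u$ of $\Phi$ is either zero on $\prod_jA_j$, or positive and of rank one between $z_i$ and the other arguments. In the positive case this holds for every $i$. For any base point $z^*$ in the product, changing one coordinate at a time gives
$$u(z)=u(z^*)\prod_i\frac{u(z_i,z^*_{-i})}{u(z^*)}.$$
Summing these products over the cells, with each factor restricted to its side of the cell, gives a deterministic PC. ∎

### B.4 Proof of Theorem 3.1(b)

Apply Lemma A.1 to $p$ and $f(p)$ and concatenate the resulting vectors. If $f(p)=0$, it contributes empty vectors below the root. We obtain maps $\phi_v$ into $\mathbb R^{d_v}$ with $d_v\le2r$, and bilinear maps $\mu_v$, such that
$$\phi_v=\mu_v(\phi_L,\phi_R),\qquad\phi_{\rm root}=(p,f(p)).$$

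**States.** Put $Z_{\rm root}=\Gamma$. Going down the tree, define first $Z_L$ and then $Z_R$ by
$$Z_L=\{z:\mu_v(z,\phi_R(\mathbf x_R))\in Z_v\text{ for all }\mathbf x_R\},$$
$$Z_R=\{z:\mu_v(z',z)\in Z_v\text{ for all }z'\in Z_L\}.$$
By induction, each $Z_v$ is a solution set containing the image of $\phi_v$, and $\mu_v(Z_L\times Z_R)\subseteq Z_v$. Define also
$$Y_v=\{b\in\operatorname{Lin}(\mathbb R^{d_v},\mathbb R^2):bZ_v\subseteq\Gamma\}.$$
This is a solution set in dimension $2d_v$. By Lemma B.4, all these sets have at most $K$ pieces, where $K=2^{O(r^4)}$ in general and $K=2^{O(r)}$ for the reciprocal.

**Units.** Choose a representative $b_B$ of each piece $B$ of $Y_v$, and let $u_B(z)$ be the first coordinate of $b_Bz$. At the root, let the identity map represent its own piece $B_0$. For each piece $A$ of $Z_v$, define the nonnegative function
$$g_{A,B}(\mathbf x_v)=u_B(\phi_v(\mathbf x_v))\,\mathbf 1[\phi_v(\mathbf x_v)\in A].$$
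At the leaves these are our input units. At the root, $p=\sum_Ag_{A,B_0}$ is a deterministic sum.

**Recursion.** Fix an inner node $v$, a piece $B$ of $Y_v$, and pieces $A'$ of $Z_L$ and $A''$ of $Z_R$. Linear maps send arcs to arcs. Therefore:

- the set $\mu_v(A'\times A'')$ lies in one piece of $Z_v$, which we denote by $A'*A''$;
- the maps $b_B\mu_v(\cdot,z'')$ with $z''\in A''$ lie in one piece $B'$ of $Y_L$;
- the maps $b_B\mu_v(z',\cdot)$ with $z'\in A'$ lie in one piece $B''$ of $Y_R$.

Let $U(z',z'')=u_B(\mu_v(z',z''))$ on $A'\times A''$, and apply Lemma B.5 to $A'\times B'$ and to $A''\times B''$. Either $U=0$, or each $U(\cdot,z'')$ is a positive multiple of $u_{B'}$ and each $U(z',\cdot)$ is a positive multiple of $u_{B''}$. In both cases
$$U(z',z'')=\theta\,u_{B'}(z')\,u_{B''}(z'')$$
for a constant $\theta\ge0$. It follows that
$$g_{A,B}=\sum_{A'*A''=A}\theta\;g_{A',B'}\;g_{A'',B''},$$
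where $\theta$, $B'$ and $B''$ depend on $(A',A'',B)$.

An assignment determines the pair $(A',A'')$, so the summands have disjoint supports. After deleting zero terms, we have a deterministic PC that respects $T$ and has width $O(K^4)$. ∎

All pieces in these proofs are Borel sets. Hence the new input units are measurable whenever the original data are.

## C Formal Determinism and Queries

We use the following observation. Let $\boldsymbol\pi$ be a vector of pairwise coprime integers greater than one, and let $\boldsymbol\pi^k$ be its entrywise power. Distinct monomials take distinct values at $\boldsymbol\pi$, so one term of any nonzero polynomial eventually dominates:

**(∗)** A nonzero polynomial is nonzero at $\boldsymbol\pi^k$ for all sufficiently large $k$.

### C.1 Proof of Theorem 4.3

If $p=C(\cdot\,;\boldsymbol\theta)$ with $C$ FDet, then $p^k=C(\cdot\,;\boldsymbol\theta^k)$. This gives the lower bound.

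For the construction, multiply $p$ by the product of all denominators in its description. Each parameter occurs at most once in any term of the expanded circuit. So $p$ now takes integer values below $2^B$, with $B=\operatorname{poly}(\|p\|)$. An extra indeterminate at the output will undo this scaling. Write $\tau_v=\sup_k\operatorname{rank}_v(p^k)$.

**Step 1: a skeleton of a very large power.** We try $w=1,2,4,\dots$ in turn. Let $\Lambda=2^{(w+1)B}$, and let $k_0=2^J$ be the least power of two with $k_0\ge\Lambda\,(w+1)!$. Note that $J$ is polynomial in $w$ and $B$.

For the analysis, fix at each node a minor of order $\min(\tau_v,w+1)$ that is nonzero for some power of $p$. Its value for $p^k$ is $\sum_\lambda c_\lambda\lambda^k$, where $\lambda$ ranges over positive integers below $\Lambda$. The integers $c_\lambda$ are not all zero, and $\sum_\lambda|c_\lambda|\le(w+1)!$. Since
$$(1+1/\Lambda)^{k_0}>(w+1)!,$$
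the term with the largest base dominates at $k=k_0$. The minor is thus a nonzero integer of absolute value at most $(w+1)!\Lambda^{k_0}$, and it has at most $2^{\operatorname{poly}(w,B)}$ prime factors.

Choose a random prime $\ell$ with $\operatorname{poly}(\|p\|,w,\log(1/\delta))$ bits, larger than all values of $p$ and all denominators. With probability at least $1-\delta/(2w)$, it divides none of these minors. With probability at least $1-\delta$, this happens for every $w$ that we try. Assume that it does.

Square $p$ modulo $\ell$ a total of $J$ times, rebuilding the circuit by Lemma A.1 after each squaring. Abandon $w$ as soon as a rank exceeds $w$. If $\tau_T(p)>w$, our choice of $\ell$ ensures that this happens. If $\tau_T(p)\le w$, it cannot happen, because reduction modulo $\ell$ does not increase rank. In that case we obtain sets $I_v,J_v$ of size $\tau_v$ for which $p^{k_0}(I_v,J_v)$ is invertible modulo $\ell$.

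**Step 2: a symbolic formula.** With these sets, formula (1) and the definition of $\phi_v$ at the leaves involve polynomially many values of $p$. In polynomial time, find pairwise coprime integers $\pi_1,\dots,\pi_m>1$ such that each nonzero one among these values is a monomial $\boldsymbol\pi^e$ (Bach et al., 1993). Replace it by $\mathbf z^e$, and keep zeros as zeros.

This defines matrices $G_v(\mathbf z)$ and a rational function $H(\mathbf x;\mathbf z)$. The polynomial $\Delta=\prod_v\det G_v$ is nonzero, because $\Delta(\boldsymbol\pi^{k_0})\neq0$. Moreover $N=\Delta H$ is a polynomial in $\mathbf z$.

By (∗), our sets form a skeleton of $p^k$ for all large $k$. Lemma A.1 therefore gives, for every $\mathbf x$ and all large $k$,
$$N(\mathbf x;\boldsymbol\pi^k)=p(\mathbf x)^k\,\Delta(\boldsymbol\pi^k).$$
If $p(\mathbf x)=0$, then $N(\mathbf x;\cdot)=0$ by (∗). Otherwise, comparing the dominant terms gives $p(\mathbf x)=\boldsymbol\pi^{e}$ for some $e\in\mathbb Z^m$. Integrality and coprimality force $e\ge0$, and then $\sum_ie_i\le B$. Applying (∗) to $N-\mathbf z^e\Delta$ shows that $H(\mathbf x;\mathbf z)=\mathbf z^e$.

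Thus $H$ is always zero or a monomial of degree at most $B$, and this polynomial equals $p(\mathbf x)$ at $\boldsymbol\pi$.

**Step 3: removing the inverses.** Let $\boldsymbol\zeta$ be the vector of integer residues of $\boldsymbol\pi^{k_0}$ modulo $\ell$. Then $\Delta(\boldsymbol\zeta)\neq0$. Replace each $G_v(\mathbf z)^{-1}$ by
$$\sum_{j=0}^{B}\big(I-G_v(\boldsymbol\zeta)^{-1}G_v(\mathbf z)\big)^j\,G_v(\boldsymbol\zeta)^{-1}.$$
The result $\widetilde H$ is a polynomial in $\mathbf z$ of degree at most $D=2n(B^2+B)$. Its Taylor expansion at $\boldsymbol\zeta$ agrees with that of $H$ through order $B$.

Put $\mathbf z(t)=\boldsymbol\zeta+t(\mathbf z-\boldsymbol\zeta)$. Since $H$ has degree at most $B$, we recover $H(\mathbf x;\mathbf z)$ by truncating $\widetilde H(\mathbf x;\mathbf z(t))$ to degree $B$ in $t$ and setting $t=1$. This is a linear functional on polynomials of degree at most $D$. Interpolation gives rationals $c_j$ of polynomial bit length with
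$$H(\mathbf x;\mathbf z)=\sum_{j=0}^{D}c_j\,\widetilde H(\mathbf x;\mathbf z(j)).$$

Multiplying a unit by $(1-j)\zeta_i+jz_i$ takes a constant number of sum units. A monomial takes at most $B$ such steps. Hence every matrix above acts through polynomially many sum units. Product units are needed only for the Kronecker products in (1), and the input units are indicators. The right-hand side is therefore an FDet circuit of polynomial size that respects $T$. ∎

### C.2 Proof of Theorem 4.4

Let $p=C(\cdot\,;\boldsymbol\theta)$.

**Powers, logarithms and divergences.** We have $p^\alpha=C(\cdot\,;\boldsymbol\theta^\alpha)$ for all real $\alpha$. In particular, $p^0$ is the indicator of the support. Differentiating in $\alpha$ at $0$ and at $1$ gives $\log p$ and $p\log p$. The sum and product rules compute these derivatives with $O(|C|)$ edges and preserve scopes. Integrating gives both entropies.

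Each quotient, cross entropy and divergence in Tab. 2 needs only a constant number of products of one function of $p$ with one function of $q$. As in the atlas, divergences are taken over the common support. For instance, the KL integrand is $(p\log p)q^0-p\log q$, and the Itakura–Saito integrand is $pq^{-1}-q^0\log p+p^0\log q-p^0q^0$.

**Testing the property.** Comparing coefficients shows that a polynomial $P$ satisfies $P(\mathbf z\mathbf z')=P(\mathbf z)P(\mathbf z')$ exactly when it is zero or a monomial with coefficient one. So $C$ is FDet exactly when
$$\sum_{\mathbf x}\big(C(\mathbf x;\mathbf z\mathbf z')-C(\mathbf x;\mathbf z)C(\mathbf x;\mathbf z')\big)^2$$
is the zero polynomial. It has degree at most $4|C|$. On a vtree we can evaluate it in polynomial time, so evaluation at a random point decides the question.

**MAP inference.** We use scaling, in the manner of Edmonds and Karp (1972). Let $D=|C|$, so that $\sum_ie_i(\mathbf x)\le D$ on the support. The positive values of $p$ are rationals of polynomial bit length. Hence distinct values have logarithms that differ by at least $2^{-\operatorname{poly}}$. Rounding a sufficiently large multiple of $\log\boldsymbol\theta$ gives $c\in\mathbb Z^m$, of polynomial bit length, such that every maximizer of $\langle c,e(\mathbf x)\rangle$ on the support is a MAP state.

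Write $c^{(0)}=0$ and $c^{(j+1)}=2c^{(j)}+b^{(j)}$ with $b^{(j)}\in\{-1,0,1\}^m$, reaching $c$ after polynomially many steps. Let $M_j$ be the maximum of $\langle c^{(j)},e(\mathbf x)\rangle$ on the support, and define the gap
$$\gamma_j(\mathbf x)=M_j-\langle c^{(j)},e(\mathbf x)\rangle.$$
We maintain circuits for the indicators
$$Q_{j,i}=\mathbf 1[\mathbf x\in\operatorname{supp}p,\ \gamma_j(\mathbf x)=i],\qquad0\le i\le2D.$$
Initially $Q_{0,0}=p^0$ and the others are zero.

Since $M_{j+1}\ge2M_j-D$, we have $\gamma_{j+1}\ge2\gamma_j-2D$. Therefore $\gamma_{j+1}\le2D$ implies $\gamma_j\le2D$, so no discarded state is needed later.

The indicators of the level sets of $\langle b^{(j)},e(\mathbf x)\rangle$ are the coefficients of the Laurent polynomial $C(\mathbf x;t^{b^{(j)}})$. We obtain them by interpolation from $2D+1$ values of $t$. Multiply them by the $Q_{j,i}$ and integrate to see which products are nonzero. This determines $M_{j+1}$, and each $Q_{j+1,i}$ is a sum of such products.

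It remains to keep the circuits small. The function
$$t^{M_j}C(\mathbf x;t^{-c^{(j)}})$$
equals $t^{\gamma_j(\mathbf x)}$ on the support and zero elsewhere. At each vtree node, its matrix has entries in $\mathbb Q[t]$ and rank over $\mathbb Q(t)$ at most the width $W$ of $C$. As $\mathbb Q[t]$ is a principal ideal domain, this matrix is a product of two polynomial matrices with inner dimension at most $W$. Extracting the coefficient of $t^i$ gives
$$\operatorname{rank}_T(Q_{j,i})\le(i+1)W.$$
After each step we rebuild the nonzero indicators by Lemma A.1. Their values lie in $\{0,1\}$, so both their sizes and the bit lengths of their weights are polynomially bounded, independently of $j$. At the last step, conditioning on one variable at a time finds a state with $Q_{j,0}=1$. ∎

### C.3 Powers without a vtree

**Proposition C.1.** *Let $p$ take integer values below $2^B$ on finite domains. Suppose $p^k$ has a circuit of size at most $S$ for infinitely many $k\in\mathbb N$. Then, allowing real weights, every $p^\alpha$ has a circuit of size $O(SB)$, and $\log p$ has one of size $O(SB^2)$.*

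*Proof.* Let $\boldsymbol\pi$ list the primes that divide nonzero values of $p$. Define $h_{\mathbf z}(\mathbf x)=\mathbf z^{e}$ if $p(\mathbf x)=\boldsymbol\pi^{e}$, and $h_{\mathbf z}(\mathbf x)=0$ if $p(\mathbf x)=0$. This is a polynomial of degree at most $B$ in $\mathbf z$.

There are finitely many circuit graphs of size at most $S$, so one graph serves for infinitely many $k$. Let $\Theta$ be the set of real $\mathbf z$ for which some choice of weights and input tables on this graph computes $h_{\mathbf z}$. It is semialgebraic by the Tarski–Seidenberg theorem. It contains infinitely many $\boldsymbol\pi^k$, so by (∗) no nonzero polynomial vanishes on it. Hence $\Theta$ has nonempty interior.

Every $\mathbf z$ lies on a line that meets this interior. Interpolation along that line writes $h_{\mathbf z}$ as a linear combination of $B+1$ circuits of size at most $S$. Taking $\mathbf z=\boldsymbol\pi^\alpha$ gives $p^\alpha$. Finally, $\log p$ is the derivative of $h_{\mathbf 1+t\log\boldsymbol\pi}$ at $t=0$, so it is a linear combination of $B+1$ functions $h_{\mathbf z}$. ∎
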